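# SOBOLEV REGULARITY OF OPTIMAL BOUNDARY CONTROLS FOR THE PARABOLIC OBSTACLE PROBLEM AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** This paper concerns the smoothness of optimal boundary controls for the obstacle problem

$$
\begin{aligned}
&y_t+A_0y=f+\eta,\quad y\ge\psi,\quad \eta\ge0,\quad \eta(y-\psi)=0&&\text{on }Q=\Omega\times]0,T[,\\
&By=u&&\text{on }\Sigma=\Gamma\times]0,T[,\\
&y(\cdot,0)=y_0&&\text{on }\Omega .
\end{aligned}\tag{0.1}
$$

The bounded domain $\Omega\subset R^N$ has a smooth boundary $\Gamma$. The operator $A_0y=-\sum(a_{ij}y_{x_i})_{x_j}+a_0y$ is symmetric and uniformly elliptic, with smooth coefficients, $a_0\ge0$, and outward conormal derivative $\partial_\nu$. We treat two boundary operators and attach an index $\ell$ to each:

$$\text{(N)}\quad By=\partial_\nu y+\alpha y,\ \ \alpha\ge0,\ \ \ell=1;\qquad\qquad \text{(D)}\quad By=y,\ \ \ell=2 .$$

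The control problem is

$$\text{(P)}\quad \text{Minimize }\ J(u)=\frac12\int_Q|y-y_d|^2+\frac12\int_\Sigma|u-u_d|^2\ \text{ on }\ U=\{u\in L^2(\Sigma);\ u\ge B\psi\},$$

and we always assume that

$$f,\,y_d\in L^2(Q),\qquad \psi\in H^2(\Omega),\qquad \psi\le y_0\in H^1(\Omega),\qquad u_d\in H^{1/2}(\Gamma).\tag{0.2}$$

Barbu [1] derived necessary conditions for such problems, with a general convex control cost, for optimal controls which lie in

$$Y=H^{1/2,1/4}(\Sigma)\ \text{ in case (N)},\qquad X_q=W_q^{2-1/q,\,1-1/(2q)}(\Sigma)\ \text{ in case (D)},$$

where $q\ge2$ and $q>(N+2)/2$. Since $J$ is coercive only in $L^2(\Sigma)$, it is not evident that such controls exist. For the quadratic cost we prove the following.

* In both cases every locally optimal control lies in $Y$. Thus the Neumann hypothesis of [1] always holds.
* This is best possible under (0.2). In every dimension, Neumann examples attain every decay of dyadic $L^2$ differences that $Y$ permits. In case (D), even a bounded $f$ can give a unique optimal control which lies in no $X_q$, $q\ge2$. The targets $y_d$ in these examples are bounded and depend on time.
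* Let $f\in L^q(Q)$, $2\le q\le\infty$, let $\psi,u_d$ be smooth, and in case (D) let $y_d\in H^{1,1/2}(Q)$. Then, locally in time, optimal controls lie in $H^{s,s/2}$ for $s<1-1/q$ in case (N) and for $s<1-1/(2q)$ in case (D). No larger exponent is valid in all dimensions. The Dirichlet exponent is half of the one in $X_q$.

For linear equations, regularity of the control is read off from that of the adjoint state; see Kunisch and Vexler [11] for case (D). With an obstacle, the adjoint equation contains a measure which may accumulate at $\Sigma$. The estimates of [1] place the adjoint trace in $L^2(0,T;H^{1/2}(\Gamma))$ in case (N), and the adjoint flux in $X_q^*$ in case (D). Later work such as [2], [5] develops the optimality conditions. Regularity in spite of measure multipliers was proved in [3], [6] for distributed control with state constraints. We have not found the above estimates or examples in the literature.

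Sections 1 and 2 collect linear estimates and set up an approximation of (P). The three theorems are stated in Section 3 and proved in Sections 4, 5 and 6.

**1. Notations and linear theory.** We write $L=\partial_t+A_0$, $L^*=-\partial_t+A_0$ and $\mathcal V=L^2(0,T;H^1(\Omega))$. The symbol $\|\cdot\|$ denotes an $L^2$ norm. We fix $d\in C^\infty(\bar\Omega)$ with $0<d\le\operatorname{dist}(\cdot,\Gamma)$ on $\Omega$, with equality near $\Gamma$. Space-time balls $B(X,r)$ refer to $|(x,t)|=\max(|x|,|t|^{1/2})$, so $\Sigma$ has dimension $N+1$. For $0<s<1$, a function $u\in L^2(\Sigma)$ lies in $H^{s,s/2}(\Sigma)$ exactly when

$$\int_\Sigma\int_\Sigma\frac{|u(X)-u(X')|^2}{|X-X'|^{N+1+2s}}\,dX\,dX'<\infty.\tag{1.1}$$

In particular $\|u^+\|_Y\le C\|u\|_Y$. The usual trace and regularity theorems [12], [13] are used freely.

Set $\gamma p=p|_\Sigma$ in case (N) and $\gamma p=-\partial_\nu p$ in case (D). For $F\in L^2(Q)$ and $u\in L^2(\Sigma)$, the solution $y\in L^2(Q)$ of $Ly=F$, $By=u$, $y(0)=y_0$ is defined by

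$$\int_QyL^*p=\int_QFp+\int_\Sigma u\,\gamma p+\int_\Omega y_0\,p(0)\tag{1.2}$$

for all $p\in H^{2,1}(Q)$ with $Bp=0$ and $p(T)=0$. For such $p$ we have $\gamma p\in Y$. The map $(F,u)\to y$ is compact, injective and order preserving. In case (N), $y\in H^{2,1}(Q)$ whenever $u\in Y$ and $y_0\in H^1(\Omega)$; no compatibility condition is needed. Since $[H^1(\Omega),H^{-1}(\Omega)]_{1/2}=L^2(\Omega)$, we also have

$$\|w|_\Sigma\|_Y\le C\|w\|_{H^{1,1/2}(Q)}\le C\big(\|w\|_{\mathcal V}+\|w_t\|_{L^2(0,T;H^{-1}(\Omega))}\big).\tag{1.3}$$

Let $S(t)$ be the semigroup generated by $-A_0$ with the condition $By=0$, and let $G(x,x',t)$ be its kernel, extended by zero for $t\le0$. For $Z=(x,t)\in Q$ put $K_Z=\gamma\,G(x,\cdot,t-\cdot)\ge0$. The solution of (1.2) satisfies, for each $\rho>0$ and almost all $Z$,

$$y(Z)=[S(\rho^2)y(t-\rho^2)](x)+G_\rho F(Z)+\int_{\Sigma\cap\{\tau>t-\rho^2\}}K_Z\,u\,d\sigma\,d\tau,\tag{1.4}$$

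where $G_\rho F(t)=\int_0^{\min(t,\rho^2)}S(h)F(t-h)\,dh$. If $t\le\rho^2$, the first term is replaced by $S(t)y_0$.

We need three known properties of $K_Z$. In them $X=(\sigma,\tau)\in\Gamma\times[0,\infty[$, the number $r>0$ is small, and $\partial^j$ is a derivative along $\Gamma\times R$ of order $j$, time derivatives counting twice.

(K1) $|\partial^jK_Z(X)|\le C_j|X-Z|^{1-N-\ell-j}$, and the boundary integral of $K_Z$ over $B(Z,r)$ is at most $Cr^{2-\ell}$.

(K2) If $t-\tau\ge r^2$ and $|X-Z|\le5r$, then $K_Z(X)\ge c\,d(x)^{\ell-1}r^{2-N-2\ell}$.

(K3) If $|X-Z|\ge5r$, $|\sigma'-\sigma|\le r$ and $r^2\le\tau'-\tau\le2r^2$, then $|\partial^jK_Z(\sigma',\tau')|\le C_jr^{-j}K_Z(X)$.

Property (K1) follows from the Gaussian bounds for the derivatives of $G$ [8] and the maximum principle. Property (K2) is the near-diagonal lower bound for $G$ [4], [9].

For (K3), note that $w=G(x,\cdot,t-\cdot)\ge0$ solves $L^*w=0$, $Bw=0$ in $B(X,5r)$. On the set $|x'-\sigma|\le2r$, $r^2/2\le\tau'-\tau\le3r^2$ we then have $w\le Cr^{\ell-1}\gamma w(X)$. In case (N) this is Harnack's inequality up to the boundary [9]; division by the first eigenfunction removes $\alpha$. In case (D) it follows from the Carleson estimate [15], the interior Harnack inequality and Hopf's barrier. Local derivative estimates now give (K3).

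**2. The control system and its approximation.** Replacing $y$ by $y-\psi$ and $u$ by $u-B\psi$, and changing the data accordingly, preserves (0.2). So *in all proofs we take* $\psi=0$.

A solution of (0.1) is a pair $y,\eta\in L^2(Q)$ satisfying the pointwise conditions of (0.1), and (1.2) with $F=f+\eta$. It is unique: the difference of two solutions lies in $H^{2,1}(Q)$, has zero initial and boundary data, and satisfies $(y_1-y_2)L(y_1-y_2)\le0$.

Let $\beta\in C^1(R)$ be nondecreasing and Lipschitz, negative on $]-\infty,0[$ and zero on $[0,\infty[$. Put $\beta_\varepsilon=\beta/\varepsilon$ and let $y_\varepsilon(u)$ solve

$$Ly+\beta_\varepsilon(y)=f,\qquad By=u,\qquad y(0)=y_0 .$$

The map $y_\varepsilon:L^2(\Sigma)\to L^2(Q)$ is Lipschitz and Gâteaux differentiable, and it takes weakly convergent sequences to strongly convergent ones. For smooth $u\ge0$, testing with $\beta_\varepsilon(y)$ and with $-y^-$ gives

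$$\|\beta_\varepsilon(y)\|\le\|f\|,\qquad \operatorname*{ess\,sup}_t\|y^-(t)\|^2\le2\|f\|\,\|y^-\|.\tag{2.1}$$

By density, (2.1) holds for all $u\in U$.

Let $u_\varepsilon\to u$ weakly in $U$ as $\varepsilon\to0$. On a subsequence, $y_\varepsilon=y_\varepsilon(u_\varepsilon)\to y$ strongly and $-\beta_\varepsilon(y_\varepsilon)\to\eta\ge0$ weakly. We have $\beta(y)=0$ and $\int_Q\eta y\le0$, so $(y,\eta)$ solves (0.1), and $\|\eta\|\le\|f\|$. The same passage to the limit shows that the solution of (0.1) converges strongly when $(u,f)$ converges weakly. Hence (P) has a solution.

Local optimality always refers to the norm of $L^2(\Sigma)$. The next proposition is a variant of the adapted penalization of [1]. The additional penalty acts on the state, so that $u^*$, whose smoothness is unknown, does not appear in (2.3).

**Proposition 1.** *Let $u^*$ be locally optimal, with state $y^*$. For small $\varepsilon$ there exist $u_\varepsilon\in U$ and $p_\varepsilon\in H^{2,1}(Q)$ such that $u_\varepsilon\to u^*$ and $y_\varepsilon=y_\varepsilon(u_\varepsilon)\to y^*$ strongly in $L^2$, and*

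$$L^*p_\varepsilon+Vp_\varepsilon=E,\qquad Bp_\varepsilon=0,\qquad p_\varepsilon(T)=0,\tag{2.2}$$

$$\int_\Sigma(u_\varepsilon-u_d+\gamma p_\varepsilon)(v-u_\varepsilon)\ge0\quad\text{for all }v\in U,\tag{2.3}$$

*where $V=\beta_\varepsilon'(y_\varepsilon)\ge0$ and $E=2y_\varepsilon-y^*-y_d$. In particular $u_\varepsilon=(u_d-\gamma p_\varepsilon)^+\in Y$.*

*Proof.* Let $u_\varepsilon$ minimize

$$J_\varepsilon(u)=\tfrac12\|y_\varepsilon(u)-y_d\|^2+\tfrac12\|y_\varepsilon(u)-y^*\|^2+\tfrac12\|u-u_d\|^2$$

on the part of $U$ in a closed ball about $u^*$ on which $u^*$ is optimal. For a weak limit point $\bar u$, with state $\bar y$, we have

$$J(\bar u)+\tfrac12\|\bar y-y^*\|^2\le\limsup J_\varepsilon(u_\varepsilon)\le J(u^*)\le J(\bar u).$$

Thus $\bar y=y^*$, and so $\bar u=u^*$. Also $\|u_\varepsilon-u_d\|\to\|u^*-u_d\|$, so the convergence is strong and the ball constraint is eventually inactive. Differentiating $J_\varepsilon$ and using (1.2) gives (2.2) and (2.3). ∎

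Keeping $V$ fixed, write $p_\varepsilon=p_1-p_2$, where $p_1,p_2$ solve (2.2) with right sides $E^+,E^-$. Let $L^*P=|E|$, $BP=0$, $P(T)=0$. By comparison, $0\le p_i\le P$. Hence $0\le\gamma p_i\le\gamma P$ and $\partial_\nu p_i\le0$. Testing the equation with $p_i$ and with $1$, we find

$$\|P\|_{H^{2,1}(Q)}+\|p_i\|_{\mathcal V}+\|p_i(0)\|+\|\gamma p_i\|+\|Vp_i\|_{L^1(Q)}\le C.\tag{2.4}$$

Here and below the constants do not depend on $\varepsilon$.

**3. The main results.**

**Theorem 1.** *Assume (0.2). In both cases every locally optimal control $u^*$ of (P) belongs to $H^{1/2,1/4}(\Sigma)$. Its state belongs to $H^{2,1}(Q)$ in case (N) and to $H^{1,1/2}(Q)$ in case (D).*

**Theorem 2.** *Assume in addition that $f\in L^q(Q)$ with $2\le q\le\infty$, that $\psi$ and $u_d$ are smooth, and, in case (D), that $y_d\in H^{1,1/2}(Q)$. Then, for every interval $I\Subset\,]0,T[$,*

$$u^*\in H^{s,s/2}(\Gamma\times I)\qquad\text{for all }\ 0<s<1-\frac1{\ell q}.$$

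**Theorem 3.** *Let $A_0=-\Delta$, $\alpha=0$, $\psi=y_0=0$ and $u_d=1$. Suppose that $\Omega$ coincides with $\{x_N>0\}$ near the origin, and put $\Sigma'=\Gamma\times]T/8,T/2[$. In each of the following situations there exist $f$ and a bounded $y_d\in H^{1,1/2}(Q)$ such that (P) has exactly one solution $u^*$, the difference $y^*-y_d$ lies in $C^\infty(\bar Q)$, and the stated conclusion holds.*

(i) *Case (N), $N\ge1$, and a sequence $c_k\ge0$ with $\sum c_k^2<\infty$ is given. Then $f\in L^2(Q)$ and*

$$\|u^*(\cdot,\cdot+4^{-k})-u^*\|_{L^2(\Sigma')}\ge c_k2^{-k/2}\quad\text{for all large }k.\tag{3.1}$$

*If $N\ge2$, the same bound holds, on the flat part of $\Sigma'$, for translation by $2^{-k}$ in $x_1$.*

(ii) *Case (N), $N\ge1$, $2<q<\infty$. Then $f\in L^q(Q)$ and $u^*\notin W_q^{1-1/q,\,(1-1/q)/2}(\Sigma')$.*

(iii) *Case (D), $N\ge1$. Then $f\in L^\infty(Q)$ and $u^*\notin H^{3/2,3/4}(\Sigma')$. Hence $u^*\notin X_q$ for every $q\ge2$.*

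(iv) *Either case, $N\ge2$, $2\le q\le\infty$, and a number $s$ is given with*

$$s>1-\frac1{\ell q(1+\kappa_0)},\qquad \kappa_0=\frac{\ell-2/(\ell q)}{N+2}.\tag{3.2}$$

*Then $f\in L^q(Q)$ and $u^*\notin H^{s,s/2}(\Sigma')$.*

For any element of $Y$, the left side of (3.1) multiplied by $2^{k/2}$ is square summable. So (i) matches Theorem 1 exactly. The loss of smoothness is caused by the obstacle. Without it, and with the same set $U$, the control is the positive part of a function in $H^{3/2,3/4}(\Sigma)$, and so it lies in $H^{1,1/2}(\Sigma)$.

By (ii), (iii) and the trace theorem, the implication "$f\in L^q(Q)\Rightarrow y^*\in W_q^{2,1}(Q)$", for $2\le q<\infty$, holds only in case (N) with $q=2$. In example (iii), $J$ has no minimum on the admissible class $\{u\in X_q;\ u\ge0,\ u(0)=0\}$ of [1], because that class is dense in $U$.

Since $\kappa_0\to0$ as $N\to\infty$, the threshold $1-1/(\ell q)$ is the best one independent of the dimension. For each $N\ge2$ it is sharp when $q=\infty$, and in case (N) when $q=2$. For the other values of $q$ and fixed $N$, a gap of order $1/N$ remains between Theorem 2 and (3.2), and we do not close it.

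*Remark 1.* In case (D), Theorem 1 is sharp for a linear reason. Let $\psi,f,y_0,u_d$ vanish, so that $\eta=0$ for all controls. Given $0\le v\in Y$, the trace theorem provides $p\in H^{2,1}(Q)$ with $p|_\Sigma=0$, $\partial_\nu p=v$ and $p(T)=0$. Then $v$ is the optimal control for $y_d=y(v)-L^*p$.

**4. Proof of Theorem 1.** By Proposition 1 and the linear theory, it is enough to prove

$$\|u_\varepsilon\|_Y+\|y_\varepsilon\|_{H^{1,1/2}(Q)}\le C.\tag{4.1}$$

We omit the index $\varepsilon$ from $u,y,p$.

*Case (N).* For $i=1,2$ let $z\in H^{2,1}(Q)$ solve the *Dirichlet* problem

$$L^*z=Vp_i,\qquad z|_\Sigma=0,\qquad z(T)=0 .$$

Then $z\ge0$ and $\partial_\nu z\le0$. The function $w=p_i+z\ge0$ therefore satisfies

$$L^*w=E^\pm,\qquad w(T)=0,\qquad w=p_i\ \text{ and }\ \partial_\nu w\le0\ \text{ on }\Sigma .$$

Since $w\,\partial_\nu w\le0$ on $\Sigma$, testing with $w$ gives $\|w\|_{\mathcal V}\le C\|E\|$. The equation then bounds $w_t$ in $L^2(0,T;H^{-1}(\Omega))$. By (1.3),

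$$\|p_i|_\Sigma\|_Y\le C\|E\|.\tag{4.2}$$

Thus $u=(u_d-p)^+$ is bounded in $Y$. By (2.1), $y$ is bounded in $H^{2,1}(Q)$.

*Remark 2.* Estimate (4.2) is uniform over all bounded potentials $V\ge0$. So the adjoint state constructed in [1, Theorem 2] has its trace in $Y$, whatever the convex cost. There is no such uniform bound in $H^{1,1/2}(Q)$, since the potentials $n^2\mathbf 1_{\{t_0<t<t_0+1/n\}}$ can produce a jump at $t_0$ in the limit.

*Case (D).* We use an identity of Rellich type. Let $\xi$ be a smooth vector field on $\bar\Omega$ such that $D=\xi\cdot\nabla$ equals $\partial_\nu$ on $\Gamma$.

**Lemma 1.** *If $v,p\in H^{2,1}(Q)$, $p|_\Sigma=0$ and $p(T)=0$, then*

$$\Big|\int_\Sigma\partial_\nu v\,\partial_\nu p+\int_Q\big(L^*p\,Dv+Lv\,\operatorname{div}(\xi p)\big)\Big|\le C\big(\|v\|_{\mathcal V}\|p\|_{\mathcal V}+\|\nabla v(0)\|\,\|p(0)\|\big).$$

*Proof.* By density we may take $v,p$ smooth. The terms with time derivatives give $-\int_Q(pDv)_t=\int_\Omega p(0)Dv(0)$. The terms containing $a_0$ or $\operatorname{div}\xi$ are $O(\|v\|_{\mathcal V}\|p\|_{\mathcal V})$, after at most one integration by parts. With $a=(a_{ij})$, the rest of the integral over $Q$ equals

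$$\int_Q(a\nabla p\cdot\nabla Dv+a\nabla v\cdot\nabla Dp)-2\int_\Sigma\partial_\nu v\,\partial_\nu p .$$

The first integrand is $\operatorname{div}\big(\xi\,(a\nabla p\cdot\nabla v)\big)+O(|\nabla p||\nabla v|)$. As $\nabla p$ is normal to $\Gamma$, the divergence contributes $\int_\Sigma\partial_\nu v\,\partial_\nu p$. ∎

Write $y=\zeta+z$, where $L\zeta=0$, $\zeta|_\Sigma=u$ and $\zeta(0)=y_0$. By (2.1), $z$ is bounded in $H^{2,1}(Q)$. Since $u\in Y$, for $0<\delta<1$ the Robin problem

$$L\zeta_\delta=0,\qquad \zeta_\delta+\delta\,\partial_\nu\zeta_\delta=u\ \text{ on }\Sigma,\qquad \zeta_\delta(0)=y_0$$

has a solution $0\le\zeta_\delta\in H^{2,1}(Q)$. Its trace $v_\delta$ belongs to $U$. The energy identity gives $\int_\Sigma v_\delta\,\partial_\nu\zeta_\delta\ge-\frac12\|y_0\|^2$, whence $\|v_\delta\|^2\le\int_\Sigma uv_\delta+\frac12\|y_0\|^2$. Therefore $\|v_\delta\|\le C$ and, by (1.2), $\|\zeta_\delta\|_{L^2(Q)}\le C$.

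Take $v=v_\delta$ in (2.3) and divide by $-\delta$. This yields

$$\int_\Sigma(\zeta_\delta-u_d)\,\partial_\nu\zeta_\delta+\delta\|\partial_\nu\zeta_\delta\|^2\le\int_\Sigma\partial_\nu\zeta_\delta\,\partial_\nu p .$$

Extend $u_d$ to an element of $H^1(\Omega)$. Testing $L\zeta_\delta=0$ with $\zeta_\delta-u_d$ shows that the first integral is at least $2c\|\zeta_\delta\|_{\mathcal V}^2-C$. Lemma 1 and (2.4) now give

$$c\|\zeta_\delta\|_{\mathcal V}^2+\delta\|\partial_\nu\zeta_\delta\|^2\le C-\int_QL^*p\,D\zeta_\delta .$$

For fixed $\varepsilon$ we have $L^*p\in L^2(Q)$, so the left side stays bounded as $\delta\to0$. Hence $v_\delta\to u$ in $L^2(\Sigma)$ and $\zeta_\delta\to\zeta$ weakly in $\mathcal V$. In the limit,

$$c\|\zeta\|_{\mathcal V}^2\le C+\int_QL^*p\,Dz-\int_QL^*p\,Dy .$$

The first integral is bounded, by Lemma 1 and (2.4). In the second one $V\,Dy=D\beta_\varepsilon(y)$, so

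$$\int_QL^*p\,Dy=\int_QE\,Dy+\int_Q\beta_\varepsilon(y)\operatorname{div}(\xi p).$$

By (2.1) and (2.4), this is $O(1+\|\zeta\|_{\mathcal V})$. Thus $\zeta$ is bounded in $\mathcal V$. Since $\zeta_t=-A_0\zeta$, estimate (1.3) gives (4.1). ∎

**5. Proof of Theorem 2.** We shall test (2.3) with an average of earlier values of $u$. The multiplier $\mu=Vp$ vanishes unless $y<0$, and at such points (1.4) bounds the earlier values of $u$ in terms of $f$. The first lemma integrates that bound against $\mu$.

**Lemma 2.** *For $\rho>0$ in a bounded interval and $0\le F\in L^q(Q)$, $2\le q\le\infty$,*

$$\int_{Q\cap\{d\le\rho\}}|\mu|\,(\rho/d)^{\ell-1}\,G_\rho F\le C\rho^{2-2/(\ell q)}\|F\|_{L^q(Q)}.$$

*Proof.* We may replace $p$ by $p_i$ and $E$ by $E^\pm$, so that $\mu\ge0$. The left side has the form $\int_Q\pi F$ with $\pi\ge0$. By Hölder's inequality for $\pi$, it is enough to treat $q=\infty$ and $q=2$.

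For $q=\infty$ we use $\|\mu\|_{L^1}\le C$. In case (N), $G_\rho1\le\rho^2$. In case (D), $S(h)1\le Cd/\sqrt h$, so $G_\rho1\le C\rho d$.

Let $q=2$ in case (N). Fix $t$ and put $t_1=\min(t+\rho^2,T)$. Let $L^*w=\mu$, $Bw=0$, $w(t_1)=0$. Then $\pi(t)\le w(t)$, and $0\le w\le P-p\le P$ by comparison. Testing with $w$ gives $\|\pi(t)\|^2\le2\int_t^{t_1}\!\int_\Omega\mu P$, and hence

$$\|\pi\|^2\le2\rho^2\int_Q\mu P .$$

The last integral equals $\int_Q(E-L^*p)P$. It is bounded, by one integration by parts and (2.4).

Let $q=2$ in case (D). Solve $Lz+\rho^{-2}z=F$ with zero initial and boundary values. Then $G_\rho F\le3z$ and

$$\rho^{-2}\|z\|+\rho^{-1}\|\nabla z\|+\|z\|_{H^{2,1}(Q)}\le C\|F\| .$$

Recall Hardy's inequalities $\|v/d\|_{H^k}\le C\|v\|_{H^{k+1}}$, for $k=0,1$ and $v|_\Gamma=0$. They give

$$\rho^{-1}\|z/d\|+\|\nabla(z/d)\|\le C\|F\|,\qquad \int_{\{d\le2\rho\}}(p/d)^2\le C\rho\|P/d\|_{\mathcal V}^2\le C\rho .$$

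Let $\chi(x)$ be a cutoff equal to $1$ for $d\le\rho$ and to $0$ for $d\ge2\rho$, with $|\nabla\chi|\le C/\rho$. Testing (2.2) with $\chi^2p$ gives $\|\chi\nabla p\|^2\le C\rho$. Now test with $w=\chi^2z/d\ge0$. The boundary term $\int_\Sigma w\,\partial_\nu p$ is nonpositive, so

$$\int_Q\mu w\le\int_QEw-\int_Q\chi^2\frac pd\,z_t+C\int_Q|\nabla p||\nabla w|\le C\rho^{1/2}\|F\| .$$

The integration by parts in time is justified by replacing $d$ with $d+h$ and letting $h\to0$. Multiplication by $\rho$ finishes the proof. ∎

For small $\delta>0$ define on $\Gamma\times R$

$$Mv(\sigma,\tau)=\frac1{\omega_{N-1}\delta^{N+1}}\int_{\delta^2}^{2\delta^2}\int_{\operatorname{dist}_\Gamma(\sigma',\sigma)<\delta}v(\sigma',\tau-h)\,d\sigma'\,dh,$$

where $\omega_{N-1}$ is the volume of the unit ball of $R^{N-1}$ and $\omega_0=1$. The adjoint $M^*$ has $\tau+h$ in place of $\tau-h$.

In normal coordinates $\xi$ on $\Gamma$, the area element is $1+O(|\xi|^2)$ and linear functions have mean zero. By Taylor's formula, $(M-I)v$ and $(M^*-I)v$ are bounded by $C\delta^2$ times the derivatives $\partial^jv$, $j\le2$, both in local supremum norms and in $L^2$. Duality and interpolation give

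$$\Big|\int w\,(Mv-v)\Big|\le C\delta^2\|v\|_{H^{1/2,1/4}}\|w\|_{H^{3/2,3/4}}.\tag{5.1}$$

The next lemma bounds differences of $K_Z$ by $K_Z$ itself, with a small loss. It plays the part of Hamilton's derivative estimates for positive solutions [10].

**Lemma 3.** *Fix $0<\lambda<1$. For small $\delta$, all $Z=(x,t)\in Q$ and $X=(\sigma,\tau)\in\Sigma$, and $\rho=\max(\delta,|X-Z|)$,*

$$|(M^*-I)K_Z(X)|\le C\,\frac{\delta^{2-2\lambda}}{\rho^2}\Big(\frac\rho{d(x)}\Big)^{\ell-1}K_Z(X)+C\delta^2.\tag{5.2}$$

*Proof.* Put $R=|X-Z|$, and note that $d(x)\le R\le\rho$.

If $R<\delta^{1-\lambda}$, it suffices to show that $M^*K_Z(X)\le C(\rho/d)^{\ell-1}K_Z(X)$. For $R\ge5\delta$ this follows from (K3). For $R<5\delta$, the left side vanishes unless $t-\tau\ge\delta^2$. It is at most $C\delta^{1-N-\ell}$ by (K1), and (K2) applies.

If $R\ge\delta^{1-\lambda}$, put $r=\delta^\lambda R$, so that $\delta\le r\le R/5$. Consider

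$$k(\xi,h)=K_Z(\exp_\sigma(r\xi),\tau+r^2h),\qquad |\xi|\le1,\quad 0\le h\le2 .$$

By (K3), its derivatives of order less than $n$ at $(0,1)$ are bounded by $C_nK_Z(X)$. By (K1), those of order $n$ are everywhere bounded by

$$C_n(r/R)^nR^{-N-1}\le C_n\delta^{\lambda n-N-1}.$$

Choose $n\ge(N+3)/\lambda$. Taylor's formula gives $\|k\|_{C^2}\le C(K_Z(X)+\delta^2)$. Thus the left side of (5.2) is at most $C(\delta/r)^2(K_Z(X)+\delta^2)$, and $(\delta/r)^2=\delta^{2-2\lambda}\rho^{-2}\le1$. ∎

Let $\chi\in C_0^\infty(]0,T[)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $\bar I$. Let $p^0$ solve (2.2) with $V=0$. Then

$$\gamma p=\gamma p^0-\int_QK_Z\,\mu(Z)\,dZ .$$

The function $\chi\gamma p^0$ is bounded in $H^{3/2,3/4}$. In case (N) this holds because $p^0$ is bounded in $H^{2,1}(Q)$. In case (D), $E$ is bounded in $H^{1,1/2}(Q)$ by (4.1), so $\chi p^0$ is bounded in $H^{3,3/2}(Q)$.

Extend $u$ by zero and take $v=(1-\chi)u+\chi Mu\in U$ in (2.3). By (4.1) and (5.1),

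$$\int_\Sigma\chi u(u-Mu)\le C\delta^2+\int_Q|\mu(Z)|\int_\Sigma u\,|(M^*-I)(\chi K_Z)|\,dX\,dZ.\tag{5.3}$$

Since $(M^*-I)(\chi K_Z)=\chi(M^*-I)K_Z+O(\delta^2)M^*K_Z$, this function also obeys the bound in (5.2).

Where $\mu(Z)\ne0$ we have $y(Z)<0$. Moreover $Ly\ge-|f|$ and $y_0\ge0$. At such points (1.4) gives, for $\rho\ge\delta$,

$$\int_{\Sigma\cap\{\tau>t-\rho^2\}}K_Z\,u\le G_\rho|f|(Z)+C_\delta\,d(x)^{\ell-1}\operatorname*{ess\,sup}_t\|y^-(t)\| .$$

The last factor tends to zero with $\varepsilon$, by (2.1) and because $y_\varepsilon\to y^*\ge0$.

Split the inner integral in (5.3) according to $\rho/2<\max(\delta,|X-Z|)\le\rho$, where $\rho=2^j\delta$. There are $O(|\log\delta|)$ pieces, and a piece is empty unless $d(x)\le\rho$. Apply Lemma 2 to each piece, and let $\varepsilon\to0$ with $\delta$ fixed. We obtain

$$\int_\Sigma\chi u^*(u^*-Mu^*)\le C\delta^2+C\delta^{2-2\lambda}\sum_\rho\rho^{-2/(\ell q)}\le C\delta^{2-2/(\ell q)-3\lambda}.$$

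If $m_\delta$ is the kernel of $M$, twice the left side equals

$$\iint\chi(X)\,m_\delta(X,X')\,|u^*(X)-u^*(X')|^2+\int|u^*|^2\,(2\chi-\chi M1-M^*\chi),$$

and the last term is $O(\delta^2)$.

For $X',X''\in\Gamma\times I$ with $|X'-X''|<\delta/4$, the points $X$ at which both $m_\delta(X,X')$ and $m_\delta(X,X'')$ are positive form a set of measure at least $c\delta^{N+1}$. On this set $\chi=1$. Averaging the triangle inequality over it gives

$$\delta^{-N-1}\iint_{(\Gamma\times I)^2\cap\{|X'-X''|<\delta/4\}}|u^*(X')-u^*(X'')|^2\le C\delta^{2-2/(\ell q)-3\lambda}.$$

Choose $\lambda$ so that $2s<2-2/(\ell q)-3\lambda$. Multiplying by $\delta^{-2s}$ and summing over dyadic $\delta$, we get (1.1) on $\Gamma\times I$. ∎

**6. Proof of Theorem 3.** We prescribe the optimal control as a sum of small bumps. Write $x=(x',x_N)$ and

$$\varphi_\theta(x',t)=(\theta^2-|x'|^2-t^2)^+,\qquad 0<\theta\le1 .$$

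Let $b=2$ in case (N), and fix any $b\in\,]1,2[$ in case (D). Put $m=N+2-b<N+1$.

**Proposition 2.** *In the setting of Theorem 3 there are $c_*,\varepsilon_0>0$ with the following property. Let $\rho_1\ge\rho_2\ge\dots>0$ and $0<\theta_j\le1$ satisfy*

$$\sum\rho_j^m\le\varepsilon_0,\qquad \sum\theta_j^{2N+4}\rho_j^{N+2-2\ell}<\infty.\tag{6.1}$$

*Then there exist points $X_j=(x_j,t_j)\in\Sigma'$, a function $f\in L^2(Q)$ and a bounded $y_d\in H^{1,1/2}(Q)$ such that:*

* *the balls $B(X_j,4\rho_j)$ are disjoint and meet $\Sigma$ only in the flat part of $\Sigma'$;*
* *(P) has a unique solution $u^*$, and $y^*-y_d\in C^\infty(\bar Q)$;*
* *with $T_j(x,t)=\big((x-x_j)/\rho_j,\,(t-t_j)/\rho_j^2\big)$,*

$$u^*=c_*\sum_j\varphi_{\theta_j}\circ T_j\ \text{ on }\Sigma',\qquad |f|\le C+C\sum_j\theta_j^{N+2}\rho_j^{-\ell}\,\mathbf 1_{B(X_j,3\rho_j)}.\tag{6.2}$$

*Proof.* Put $n=2\ell-1$. We regard functions of $(x',x_N,t)$ as functions on $R^{N-1}\times R^n\times R$ which are radial in the middle variable, the radius being $x_N$. Let $\mathcal L=-\partial_t-\Delta$ in these variables. For smooth radial $h$,

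$$L^*(x_N^{\ell-1}h)=x_N^{\ell-1}\mathcal Lh,\qquad B(x_N^{\ell-1}h)=0,\qquad \gamma(x_N^{\ell-1}h)=h|_{x_N=0}.\tag{6.3}$$

*Step 1. A supersolution with prescribed peaks.* Let $\Phi$ be the backward heat potential of a smooth, radial, nonnegative function with compact support which is positive on $B(0,4)$. After multiplication by a constant, $\Phi\ge2$ on $B(0,3)$. Since $m\le N-1+n$, we have $0\le\Phi(X)\le C|X|^{-m}$. Choose $\Lambda\ge4$ so that $\Phi\le1/4$ and $\mathcal L\Phi=0$ outside $B(0,\Lambda)$.

Let $X_0=(0,T/4)$. Fix $r$ so small that on $B(X_0,5r)$ the boundary is flat, $d=x_N$, and $T/8<t<T/2$. Put $R_j=\rho_j^{m/(N+1)}$. For small $\varepsilon_0$ we have $2\Lambda\rho_j\le R_j\le r$.

Choose successively $X_j\in\Sigma\cap B(X_0,r)$ outside $\bigcup_{i<j}B(X_i,2R_i)$. This is possible because the excluded part of $\Sigma$ has measure at most $C\varepsilon_0$. The balls $B_j=B(X_j,R_j)$ are disjoint. For $X\notin B_j$,

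$$\Phi(T_jX)\le CR_j^{N+1}|X-X_j|^{-m}\le C\int_{\Sigma\cap B_j}|X-X'|^{-m}\,dX' .$$

The sets $\Sigma\cap B_j$ have total measure at most $C\varepsilon_0$, and $m<N+1$. Hence, for small $\varepsilon_0$,

$$\sum_{j:\,X\notin B_j}\Phi(T_jX)\le C\varepsilon_0^{1-m/(N+1)}\le\tfrac14 .$$

Until the end of Step 4 we keep only the indices $j\le k$. The function $W=-1+\sum_j\Phi\circ T_j$ satisfies

$$\mathcal LW\ge0,\qquad W\ge1\ \text{ on }\bigcup_jB(X_j,3\rho_j),\qquad W\le-\tfrac12\ \text{ outside }\bigcup_jB(X_j,\Lambda\rho_j).$$

*Step 2. Insertion of the bumps.* The polynomial

$$H_\theta=\theta^2-|x'|^2-t^2+\frac{N-1+t}{n}\,x_N^2-\frac{x_N^4}{4n(n+2)}$$

solves $\mathcal LH_\theta=0$. Choose $c_*$ so that $|c_*H_\theta|\le1/4$ on $B(0,2\Lambda)$ for all $\theta\le1$.

Let $\omega$ be a smooth convex function with $\omega(v)=|v|$ for $|v|\ge1/4$, and put $\Psi(v,w)=\frac12(v+w-\omega(v-w))$. This function is concave and nondecreasing in each variable. It is at most $\min(v,w)$, with equality when $|v-w|\ge1/4$. Define

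$$h=\Psi(W,\,c_*H_{\theta_j}\circ T_j)\ \text{ on }B(X_j,2\Lambda\rho_j),\qquad h=W\ \text{ elsewhere}.$$

Then $h=W$ outside $\bigcup B(X_j,\Lambda\rho_j)$, so $h$ is smooth. Also $h=c_*H_{\theta_j}\circ T_j$ on $B(X_j,3\rho_j)$, and $h\le1/4$ everywhere. Concavity and monotonicity of $\Psi$ give $\mathcal Lh\ge0$. Therefore

$$\mu=x_N^{\ell-1}\mathcal Lh\ge0\quad\text{vanishes outside }\ \bigcup_j\big(B(X_j,2\Lambda\rho_j)\setminus B(X_j,3\rho_j)\big).\tag{6.4}$$

On $x_N=0$ we have $h^+=c_*\sum_j\varphi_{\theta_j}\circ T_j$.

Choose a smooth function $h_0(t)\le1$ with $h_0=-1$ on $[0,T/2]$, $h_0(T)=1$ and $h_0^+$ smooth. Let $0\le\chi\le1$ be a smooth radial cutoff, equal to $1$ on $B(X_0,3r)$ and supported in $B(X_0,4r)$. Set

$$p=d^{\ell-1}\big(1-h_0-\chi(h+1)\big),\qquad u=h_0^++c_*\sum_j\varphi_{\theta_j}\circ T_j .$$

By (6.3),

$$p\ge0,\qquad Bp=0,\qquad p(T)=0,\qquad u=(1-\gamma p)^+,\qquad L^*p+\mu=E,\tag{6.5}$$

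where

$$E=L^*\big(d^{\ell-1}(1-h_0)\big)-x_N^{\ell-1}[\mathcal L,\chi](W+1).$$

The coefficients of the commutator $[\mathcal L,\chi]$ are supported at a fixed distance from all the $X_j$. There, every derivative of $\Phi\circ T_j$ is $O(\rho_j^m)$. So $E$ converges in $C^\infty(\bar Q)$ as $k\to\infty$.

*Step 3. The state.* Let $z_\theta\ge0$ be the solution of the heat equation in $x_N>0$ with $Bz_\theta=\varphi_\theta$ which is given by the boundary kernel of the half space. It is bounded uniformly in $\theta$. Since $\int\varphi_\theta=C\theta^{N+2}$, we have

$$|z_\theta|+|\nabla z_\theta|\le C\theta^{N+2}\quad\text{on }B(0,3)\setminus B(0,2).$$

Let $\chi_0\ge0$ be a smooth cutoff, even in $x_N$, equal to $1$ on $B(0,2)$ and supported in $B(0,3)$. Then $B(\chi_0z_\theta)=\varphi_\theta$ and $|L(\chi_0z_\theta)|\le C\theta^{N+2}$.

Choose $0\le w_0\in C^\infty(\bar\Omega)$ with $Bw_0=1$, and set

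$$y=h_0^+w_0+c_*\sum_j\rho_j^{2-\ell}(\chi_0z_{\theta_j})\circ T_j,\qquad f=Ly,\qquad y_d=y-E .$$

Then $y\ge0$ is the state of $u$, with $\eta=0$, and $f$ satisfies the bound in (6.2). By (6.4), $\mu y=0$.

*Step 4. Global optimality.* As in the elliptic case [14], [7], the signs of $p$ and $\mu$ make the optimality system sufficient. Let $v\in U$, and let $(y_v,\eta_v)$ be the corresponding solution of (0.1). By (1.2) and (6.5),

$$\int_QE(y_v-y)=\int_Q\mu y_v+\int_Qp\,\eta_v+\int_\Sigma(v-u)\gamma p\ge\int_\Sigma(v-u)\gamma p .$$

Since $u=(1-\gamma p)^+$, it follows that

$$J(v)-J(u)\ge\int_\Sigma(u-1+\gamma p)(v-u)+\tfrac12\|v-u\|^2\ge\tfrac12\|v-u\|^2.\tag{6.6}$$

Finally let $k\to\infty$. By (6.1), the functions $u,y,f,y_d$ converge in $L^2$. States depend continuously on $(u,f)$, so (6.6) holds in the limit, and the limit control is the unique solution of (P). The limit target is bounded and differs from $y^*$ by a smooth function. It lies in $H^{1,1/2}(Q)$ by Theorem 1. ∎

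We now choose the sizes of the bumps. The differences used below are evaluated on $B(X_j,2\rho_j)$, where they involve only the $j$-th bump.

*Proof of* (i). Here $m=N$. For each $k\ge k_0$ take $n_k=\lceil Ac_k^22^{kN}\rceil+1$ bumps with $\rho_j=2^{-k}$ and $\theta_j=1$, where $A$ is a large constant. Both sums in (6.1) are at most $\sum_{k\ge k_0}(Ac_k^2+2^{1-kN})$, which is small for large $k_0$.

Each bump of size $2^{-k}$ contributes at least $c\,2^{-k(N+1)}$ to the squared norm of either difference in (i). The total is at least $cAc_k^22^{-k}$, and we take $A\ge1/c$.

*Proof of* (ii)–(iv). Put $\kappa=(\ell-b/q)/(N+2)\ge0$. For each $k\ge k_0$ take $\lceil k^{-2}\rho^{-m}\rceil$ bumps with

$$\rho=2^{-k},\qquad\theta=\rho^\kappa .$$

Then $\theta^{N+2}\rho^{-\ell}=\rho^{-b/q}$, and (6.1) holds for large $k_0$. By (6.2), $f$ is bounded if $q=\infty$. Otherwise

$$\int_Q|f|^q\le C+C\sum_j\rho_j^{N+2-b}<\infty .$$

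Let $\Delta_k^2$ denote the symmetric second difference, either with step $\rho^2\theta$ in $t$ or with step $\rho\theta$ in $x_1$. Since $\varphi_\theta(x',t)=\theta^2\varphi_1(x'/\theta,t/\theta)$, for $1\le r<\infty$ we have

$$\|\Delta_k^2u^*\|_{L^r}^r\ge c\,k^{-2}\rho^{-m}\rho^{N+1}\theta^{N+2r}=c\,k^{-2}\rho^{b-1}\theta^{N+2r}.\tag{6.7}$$

In (ii) we have $\ell=1$, $b=2$ and $\kappa>0$. If $u^*$ belonged to the stated space, the time differences would satisfy

$$\|\Delta_k^2u^*\|_{L^q}^q\le C(\rho^2\theta)^{(q-1)/2}\le C\rho^{q-1}=C\rho\,\theta^{(N+2)q}.$$

This contradicts (6.7), because $(N+2)q>N+2q$.

In (iii) take $q=\infty$ and $b=3/2$, so that $\theta^{N+2}=\rho^2$. If $u^*\in H^{3/2,3/4}(\Sigma')$, the time differences and (6.7) would give

$$k^{-2}\rho^{5/2}\theta^2\le C(\rho^2\theta)^{3/2},\qquad\text{that is,}\qquad k^{-2}\le C\rho^{\frac12-\frac1{N+2}} .$$

This is false for large $k$.

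In (iv) we may assume $s<2$. If $u^*\in H^{s,s/2}(\Sigma')$, the differences in $x_1$ give

$$k^{-2}(\rho\theta)^2\rho^{\,b+\ell-3-b/q}=k^{-2}\rho^{b-1}\theta^{N+4}\le C(\rho\theta)^{2s}.$$

Letting $k\to\infty$, we find

$$s\le1-\frac{b/q-(b+\ell-3)}{2(1+\kappa)} .$$

In case (N) the right side equals the threshold in (3.2). In case (D) it tends to that threshold as $b\to1$, and we choose $b$ close enough to $1$. In both cases the inequality contradicts (3.2). ∎
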